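# A Representation Theorem for Non-Monotonic Social Network Dynamic Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Logics of social networks combine three updates: threshold diffusion of features, link change driven by similarity, and the synchronous execution of both. We study their non-monotonic versions, in which features and links can be lost. The two thresholds are arbitrary fixed rationals strictly between 0 and 1, and the numbers of agents and features are unbounded. First, we prove that a finite deterministic transition system is a homomorphic image of an update-closed set of social network models if and only if it satisfies three elementary identities and the period-two law of Goles and Olivos. Second, we deduce exactly which sequences of updates are equivalent and which sets of sequences can replace one another. Third, we show that two problems about a given model are PSPACE-complete: whether one synchronous update can be replaced by asynchronous ones, and whether the model stabilises under synchronous (or alternating) updates. Oscillations can be exponentially long, even though all agents share the same thresholds and all links are mutual.

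## 1 Introduction

People adopt the opinions of their contacts, and they choose their contacts by their opinions. In threshold models, an agent holds a feature when a proportion at least $\tau$ of its neighbours hold it, and two agents are neighbours when they agree on a proportion at least $\omega$ of the features.

Taken separately, these mechanisms are well understood. Recomputing the links a second time changes nothing. The resulting network is undirected, so diffusion on it ends in a cycle of length at most two [9]. One might expect their combination to be equally simple. For instance, when agents average real-valued opinions, undirected influence leads to a fixed point even if the network keeps changing (see [6]).

Logicians have studied both mechanisms [4, 13] and their simultaneous execution [1, 2, 3]. This gives three operators: $\triangle$ for diffusion, $\square$ for link change, and $\bigcirc$ for both at once. Two questions recur in this work: when do different sequences of updates have the same effect, and when does a model stabilise?

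Baccini and Christoff [1] treat monotonic updates, under which nothing is ever lost. They show that if some sequence of $\triangle$ and $\square$ replaces $\bigcirc$ on a model, then so does one of $\triangle$, $\square$, $\triangle\square$ and $\square\triangle^n$, with $n$ below the number of agents. This yields a polynomial-time test. They leave the non-monotonic case open. Baccini, Christoff and Verbrugge [2, 3] characterise stabilisation for a single feature. In [3], which includes non-monotonic updates, they also prove irreplaceability results and identify classes of models on which replacement is possible. To our knowledge, neither question has been answered in general.

We show that the non-monotonic operators can produce every finite behaviour that four laws permit. Three of the laws are identities between sequences of length at most two, and the fourth is the period-two theorem. This holds for all rational $0<\omega,\tau<1$, and for no other thresholds. The construction is efficient, so it also determines the complexity of both questions.

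The closest complexity results concern fixed graphs. There, majority dynamics becomes PSPACE-hard when links are directed [7] or when agents are updated in a prescribed order [8]. Our hardness result for stabilisation uses neither device. We do borrow ideas from that literature. Clocks and graded weights are known ways to give a direction to symmetric interactions [11, 12], and an alarm that forces agreement is used in [7]. The new task is to obtain the wiring from the features themselves, in a way that survives every order of updates.

Section 2 presents the framework and the laws. Section 3 proves the representation theorem (Theorem 1), then classifies sequences of operators (Theorem 2) and the schematic validities (Theorem 3). Section 4 describes the possible sets of stabilising schedules (Theorem 4) and proves the complexity results (Theorem 5). The main construction is in the Appendix.

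## 2 Logic of non-monotonic network changes

We use the models of [1], with non-monotonic updates as in [3, 13].

**Definition 1 (Model).** Let $\mathcal A$ and $\mathcal F$ be non-empty finite sets of agents and features. A model consists of a network $\mathcal N\subseteq\mathcal A\times\mathcal A$, a valuation $\mathcal V:\mathcal A\to\mathcal P(\mathcal F)$, and rational thresholds $\omega\in[0,1]$ and $\tau\in(0,1]$. The class $C^{\omega\tau}$ contains the models with these thresholds, over all $\mathcal A$ and $\mathcal F$.

**Except in Observation 2, the thresholds are fixed and satisfy $0<\omega,\tau<1$.** We write a model as $\langle\mathcal N,\mathcal V\rangle$.

We call $\mathcal V(a)$ the *profile* of $a$. The *distance* $d(a,b)$ is the number of features held by exactly one of $a$ and $b$. Agent $b$ *influences* $a$ if $(b,a)\in\mathcal N$. The *pressure* on $a$ for a feature $f$ is a sum over the influencers of $a$: each contributes $1-\tau$ if it has $f$, and $-\tau$ otherwise.

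**Definition 2 (Updates).** Let $\mathrm{sim}(\mathcal V)=\{(a,b):d(a,b)\le(1-\omega)|\mathcal F|\}$. In the valuation $\mathrm{dif}(\mathcal N,\mathcal V)$, an agent without influencers keeps its profile, and any other agent has exactly the features for which its pressure is non-negative. For $M=\langle\mathcal N,\mathcal V\rangle$, put

$$M_\triangle=\langle\mathcal N,\mathrm{dif}(\mathcal N,\mathcal V)\rangle,\qquad M_\square=\langle\mathrm{sim}(\mathcal V),\mathcal V\rangle,\qquad M_\bigcirc=\langle\mathrm{sim}(\mathcal V),\mathrm{dif}(\mathcal N,\mathcal V)\rangle .$$

For a finite sequence $s$ of operators, $M_s$ is obtained by applying them from left to right. A sequence is *asynchronous* if it contains no $\bigcirc$. The language $\mathcal L$ of [1] has atoms $N_{ab}$ and $f_a$ describing the network and the valuation, Boolean connectives, and one modality for each update.

**Definition 3 (Equivalence and replaceability [1]).** Sequences $s_1,s_2$ are *equivalent on* $M$ if $M_{s_1}=M_{s_2}$. A set $S_1$ of sequences is *replaceable* with $S_2$ on $M$ if each member of $S_1$ is equivalent on $M$ to a member of $S_2$. Either relation holds over a class if it holds on each model of the class.

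**Definition 4 (Stabilisation).** A *diffusion step* is $\triangle$ or $\bigcirc$, and a *link step* is $\square$ or $\bigcirc$. A *schedule* is an infinite sequence of operators. It is *fair* if it contains infinitely many steps of each kind. A model *stabilises* under a schedule if the resulting sequence of models is eventually constant.

The main examples of fair schedules are the synchronous one, which repeats $\bigcirc$, and the alternating one, which repeats $\square\triangle$. To state the laws, we abstract from agents and features.

**Definition 5 (Lawful frame).** A *frame* is a non-empty finite set $X$ of states with three maps $z\mapsto z\triangle$, $z\mapsto z\square$ and $z\mapsto z{\bigcirc}$. A state $z$ is *calm* if $z\triangle^{k+2}=z\triangle^k$ for some $k$. The frame is *lawful* if, for all $z$:

- (L1) $z\square\square=z\square$;
- (L2) $z{\bigcirc}\square=z\triangle\square$;
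- (L3) $z\square{\bigcirc}=z\square\triangle$;
- (L4) $z\square$ and $z{\bigcirc}$ are calm.

**Observation 1.** *The models in $C^{\omega\tau}$ over given $\mathcal A$ and $\mathcal F$ form a lawful frame.*

Laws (L1)–(L3) follow directly from Definition 2. For (L4) we use the theorem of Goles and Olivos [9]: if $W$ is a symmetric real matrix and $\theta$ a real vector, then iterating the map on $\{0,1\}^n$ given by "$x'_i=1$ iff $(Wx)_i\ge\theta_i$" always leads to a cycle of length at most two. After a link step the network is symmetric and reflexive, so under $\triangle$ each feature evolves by such a map.

**Definition 6 (Realisability).** A frame $X$ is *realisable* in $C^{\omega\tau}$ if there are a set $\mathcal K\subseteq C^{\omega\tau}$ of models over common $\mathcal A$ and $\mathcal F$, closed under the three updates, and a surjection $\mathcal K\to X$ that commutes with the three updates.

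Thus each model in $\mathcal K$ represents a state, and each update performs exactly the corresponding transition of $X$.

## 3 Completeness of the four laws

After a link step, the network is a snapshot of a possibly earlier valuation. The following machines make this explicit.

**Definition 7 (Threshold machine).** A threshold machine consists of a finite set $I$ of variables, a symmetric matrix $A\in\mathbb N^{I\times I}$, an arbitrary matrix $B\in\mathbb Z^{I\times I}$, and a vector $\theta\in\mathbb Z^I$. A *configuration* is a vector $x\in\{0,1\}^I$, and its *weight* $|x|$ is the number of variables that are on. For a *snapshot* $y$ and a *current* configuration $x$, define the configuration $T(y,x)$ by

$$T(y,x)_i=1\quad\text{iff}\quad(Ax+By)_i\ge\theta_i .$$

A *directed variant* of $A$ is a matrix $A'\in\mathbb N^{I\times I}$ with the same row sums as $A$. Using $A'$ in place of $A$ defines $T'(y,x)$.

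Although social influence is mutual and always favours agreement, it can implement any $B$, including asymmetric and negative entries. The cost is a *phase* $t\in\mathbb Z_2$ that flips at each diffusion step.

**Proposition 1.** *Let a threshold machine, a directed variant $A'$ and an integer $0\le w\le|I|$ be given. There are sets $\mathcal A,\mathcal F$, valuations $\mathcal V_{x,t}$ and networks $\mathcal N_y,\mathcal N'_y$ such that, for all configurations $x,y$ and all $t\in\mathbb Z_2$:*

- *(a) $\mathrm{sim}(\mathcal V_{y,t})=\mathcal N_y$.*
- *(b) If $|x|=w$, then $\mathrm{dif}(\mathcal N_y,\mathcal V_{x,t})=\mathcal V_{T(y,x),t+1}$ and $\mathrm{dif}(\mathcal N'_y,\mathcal V_{x,t})=\mathcal V_{T'(y,x),t+1}$.*
- *(c) If $|x|>w$, then $\langle\mathcal N_y,\mathcal V_{x,t}\rangle$ stabilises under every fair schedule.*
- *(d) Valuations with different subscripts are different, and so are networks with different subscripts.*

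*Each of these objects can be computed in time polynomial in $|I|$ and the largest absolute value of an entry of $A$, $B$ or $\theta$.*

The proof is in the Appendix.

Now fix a lawful frame $X$, which we want to encode in a machine. The updates $\triangle$ and $\bigcirc$ produce the same valuation, so the valuation must record the outcomes of both. The age of the snapshot must then tell which outcome is the actual one. We measure this age with colours on a pentagon.

Let $g:\mathbb Z_5\to\mathbb Z_5$ send $0,1,2,3,4$ to $1,2,3,2,3$, and put $\gamma(c,d)=c+g(d-c)$. An extra colour $*$, with $\gamma(*,d)=\gamma(0,d)$, will mark networks that have not yet undergone a link step. For $e=\gamma(c,d)$ we have

$$e\notin\{c,d\},\qquad\gamma(d,e)\ne c,\qquad\gamma(e,e)\ne c.\tag{1}$$

Indeed, the value of $\gamma$ is always adjacent to its second argument on the pentagon, which gives $e\neq d$ and settles the case $c=*$. If $c\in\mathbb Z_5$ and $c\ne d$, then $e$ is two steps from $c$, so neither $e$ nor a neighbour of $e$ equals $c$. If $c=d$, then $e=c+1$ and $\gamma(d,e)=\gamma(e,e)=c+2$.

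**Definition 8 (Tokens and positions).** A *token* is a tuple $\alpha=(u,v,c,d)$, with $u,v\in X$, $c\in\mathbb Z_5\cup\{*\}$ and $d\in\mathbb Z_5$, such that:

- $u\square=v\square$, and $u=v$ if $c=d$;
- $v$ is calm, and $u$ is calm if $c\ne *$.

Its *base* is $c$ and its *colour* is $e=\gamma(c,d)$. A *position* is a pair $(b,\alpha)$ with $b\in\{c,d,e\}$. Its *state* $\pi(b,\alpha)$ is $u$ if $b=c$, is $v$ if $b=d$, and is $u\square$ if $b=e$. Writing $z$ for this state, we put

$$\alpha^b=(z\triangle,\ z{\bigcirc},\ b,\ e).$$

In a position, $\alpha$ stands for the current configuration and $b$ for the colour of the snapshot.

**Lemma 1.** *Each $\alpha^b$ is a token. With $e$ the colour of $\alpha$, the operations*

$$(b,\alpha)\square=(e,\alpha),\qquad(b,\alpha)\triangle=(b,\alpha^b),\qquad(b,\alpha){\bigcirc}=(e,\alpha^b)$$

*make the positions a frame, and $\pi$ commutes with them. Every state of $X$ has the form $\pi(*,\alpha)$.*

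*Proof.* Let $z=\pi(b,\alpha)$. We have $z\triangle\square=z{\bigcirc}\square$ by (L2). If $b=e$, then $z=u\square$, so $z\triangle=z{\bigcirc}$ by (L3). The state $z{\bigcirc}$ is calm by (L4). If $b\ne *$, then $z$ is calm in each of the three cases of its definition, and hence so is $z\triangle$. Thus $\alpha^b$ is a token.

The last two coordinates of $\alpha^b$ are $b$ and $e$, so $\pi(b,\alpha^b)=z\triangle$ and $\pi(e,\alpha^b)=z{\bigcirc}$. Since $z\in\{u,v,u\square\}$, the condition $u\square=v\square$ and (L1) give $z\square=u\square=\pi(e,\alpha)$. Finally, any state $z$ equals $\pi(*,\alpha)$ for the token $\alpha=(z,z\square,*,0)$. ∎

In the next lemma, a variable also denotes the configuration in which it alone is on.

**Lemma 2.** *There are a threshold machine, whose variables are the tokens and one further variable $\bot$, and a directed variant such that, for every position $(b,\alpha)$:*

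- *if $b\ne *$, then $T(y,\alpha)=\alpha^b$ for every token $y$ of colour $b$;*
- *if $b=*$, then $T'(\bot,\alpha)=\alpha^b$.*

*Proof.* We first show:

$$\text{if }\alpha=\beta^{b'},\ \ \beta\text{ has base }b,\ \text{ and }(b,\alpha)\text{ is a position, then }b'=b.\tag{2}$$

Let $d'$ be the last coordinate of $\beta$ and $e'$ its colour. As $(b,\alpha)$ is a position, $b\in\{b',e',\gamma(b',e')\}$. If $b'\ne b$, then $b'\in\{d',e'\}$, and (1) excludes the other two possibilities as well. This proves (2).

Call a token *early* if its base is $*$, and *late* otherwise. For a late token $\alpha=(u,v,c,d)$, put

$$\alpha^+=\alpha^c=(u\triangle,\ u{\bigcirc},\ c,\ \gamma(c,d)).$$

The state $u$ is calm, and the iterates of $g$ eventually alternate between 2 and 3. Iterating $\alpha\mapsto\alpha^+$ therefore leads to a cycle of length at most two. Let $\theta_\alpha$ be one more than the number of steps needed to reach that cycle. For early tokens put $\theta_\alpha=1$.

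For each position $(b,\alpha)$ with $b\ne *$, and $\beta=\alpha^b$, set $A_{\alpha\beta}=A_{\beta\alpha}=\theta_\beta$. These assignments are consistent. If a pair is also assigned a value in the opposite direction, then (2) gives $\alpha=\beta^+$ and $\beta=\alpha^+$, so both values are 1.

For each early $\beta$, let $A_{\beta\bot}=A_{\bot\beta}$ be the number of early $\alpha$ with $\alpha^*=\beta$. All remaining entries of $A$ are 0. To obtain $A'$, in each early row $\beta$ replace the entry in column $\bot$ by 0 and put 1 in the columns of these $\alpha$. Those entries were 0, so row sums are preserved.

Let $\Lambda$ exceed all entries of $A$ and $A'$. Give $\bot$ the colour $*$, the threshold $\Lambda$ and a zero row in $B$. For a token $\beta$, let $B_{\beta y}=0$ if the colour of $y$ is the base of $\beta$, and $B_{\beta y}=-\Lambda$ otherwise.

Consider a position $(b,\alpha)$ and a snapshot of colour $b$. Only tokens $\beta$ with base $b$ can be switched on.

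[Case 1: $b=*$.] Such a $\beta$ is switched on iff $A'_{\beta\alpha}\ge1$, that is, iff $\beta=\alpha^*$.

[Case 2: $b\ne *$.] Such a $\beta$ is switched on iff $A_{\beta\alpha}\ge\theta_\beta$. This holds for $\beta=\alpha^b$. Suppose it holds for some other $\beta$ with base $b$. The entry must then come from an equation $\alpha=\beta^{b'}$, and it equals $\theta_\alpha$. By (2), $\alpha=\beta^+$. Thresholds strictly decrease along $\beta\mapsto\beta^+$ outside the cycles, so $\theta_\alpha\ge\theta_\beta$ puts $\beta$ on a cycle. Hence $\beta=\alpha^+=\alpha^b$, a contradiction. ∎

**Theorem 1.** *Let $0<\omega,\tau<1$ be rational. A frame is realisable in $C^{\omega\tau}$ if and only if it is lawful.*

*Proof.* [$\Rightarrow$] The laws pass to update-closed subsets and to homomorphic images, so Observation 1 applies.

[$\Leftarrow$] Apply Proposition 1, with $w=1$, to the machine of Lemma 2. Represent a position $(b,\alpha)$ with $b\ne *$ by all models $\langle\mathcal N_y,\mathcal V_{\alpha,t}\rangle$ in which $y$ is a token of colour $b$. Represent a position $(*,\alpha)$ by the two models $\langle\mathcal N'_\bot,\mathcal V_{\alpha,t}\rangle$. Let $\mathcal K$ be the set of all these models.

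By (d), each member of $\mathcal K$ represents exactly one position. By (a), (b) and Lemma 2, $\mathcal K$ is closed under the updates, and they act on the represented positions as in Lemma 1. Composing with $\pi$ gives the required surjection onto $X$. ∎

**Observation 2.** *Theorem 1 fails if $\omega=0$, $\omega=1$ or $\tau=1$.*

If $\omega=0$, then $\square\triangle$ produces consensus. If $\omega=1$, it leaves the valuation unchanged. If $\tau=1$, it can only remove features, because every agent influences itself after $\square$. In each case $M_{(\square\triangle)^n}$ is eventually constant. This rules out the lawful two-state frame in which $\square$ is the identity and the other two maps exchange the states.

We can now compare arbitrary sequences of operators. The *normal form* $\mathrm{nf}(s)$ is obtained by changing each $\bigcirc$ that is adjacent to a $\square$ into $\triangle$, and contracting each run of $\square$ to a single $\square$.

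**Theorem 2.** *Two sequences are equivalent over $C^{\omega\tau}$ iff they have the same normal form. A set $S_1$ is replaceable with $S_2$ over $C^{\omega\tau}$ iff $\mathrm{nf}(S_1)\subseteq\mathrm{nf}(S_2)$. In particular, a sequence has an asynchronous replacement on every model iff each $\bigcirc$ in it is adjacent to a $\square$.*

*Proof.* Let $\sim$ be the congruence on sequences generated by (L1)–(L3). We have $s\sim\mathrm{nf}(s)$, and applying one of these laws does not change the normal form. So $s_1\sim s_2$ iff the normal forms agree. By Observation 1, congruent sequences are equivalent on every model.

For the converse, fix $k$. Take as states the congruence classes with at most $k$ diffusion steps, including the class of the empty sequence, and one sink fixed by all maps. An operator acts by appending itself, and leads to the sink if the bound $k$ is exceeded. There are finitely many states, since normal forms contain no $\square\square$. Laws (L1)–(L3) hold by construction, and (L4) holds because repeating $\triangle$ leads to the sink.

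By Theorem 1, some model $M$ represents the class of the empty sequence. If $s_1$ has length at most $k$ and $s_2$ is any sequence with $M_{s_1}=M_{s_2}$, then $s_1\sim s_2$. As $k$ was arbitrary, all three claims follow. ∎

The reduction axioms of [1, 13] refer to particular atoms and thresholds. One may also ask which principles survive uniform substitution, as has been done for public announcements [10]. Consider propositional dynamic logic (PDL) with atomic programs $\triangle,\square,\bigcirc$. Call a formula *schematically valid* in $C^{\omega\tau}$ if, for all $\mathcal A$ and $\mathcal F$, substituting any formulas of $\mathcal L$ for its variables gives a formula true in all models of the class over $\mathcal A$ and $\mathcal F$.

**Theorem 3.** *A PDL formula is schematically valid in $C^{\omega\tau}$ iff it is valid on all lawful frames. Hence all rational thresholds $0<\omega,\tau<1$ give the same schematic validities.*

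*Proof.* Every set of models over $\mathcal A$ and $\mathcal F$ is defined by a Boolean combination of atoms. Schematic validity is therefore validity on the frames of Observation 1, which are lawful. By Theorem 1, every lawful frame is a bounded morphic image of a generated subframe of one of them. Both constructions preserve validity [5, Theorem 3.14]. ∎

## 4 Stabilisation and replaceability on a given model

We first determine how stabilisation can depend on the order of updates.

**Theorem 4.** *For a set $Z$ of fair schedules, the following are equivalent.*

- *Some model in $C^{\omega\tau}$ stabilises under the schedules in $Z$ and under no other fair schedule.*
- *Some lawful frame has a state $z_0$ and a state $\top$ fixed by all three maps, such that $Z$ is the set of fair schedules leading from $z_0$ to $\top$.*

*Proof.* [$\Rightarrow$] Under a fair schedule, a model stabilises iff it reaches a model with $\mathrm{sim}(\mathcal V)=\mathcal N$ and $\mathrm{dif}(\mathcal N,\mathcal V)=\mathcal V$. Such fixed models exist, for example the complete network with empty profiles. Identify all of them to a single state $\top$ in the frame of Observation 1.

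[$\Leftarrow$] Add an alarm variable to the machine of Lemma 2. Its threshold is 1, and its row of $B$ has a 1 in the column of each token with $u=v=\top$. All its other matrix entries are 0. Apply Proposition 1 with $w=1$, and start from $\langle\mathcal N'_\bot,\mathcal V_{\alpha,0}\rangle$, where $\alpha=(z_0,z_0\square,*,0)$. While the alarm is off, the model follows the frame.

If the schedule never reaches $\top$, no token with $u=v=\top$ occurs. The alarm stays off and the phase flips forever. If the schedule reaches $\top$, all tokens produced afterwards have $u=v=\top$. By fairness one of them becomes the snapshot, and a later diffusion step switches on the alarm. The weight is then 2, so the model stabilises by (c). ∎

For example, take two states $z_0$ and $\top$, with $z_0\square=\top$ and $z_0\triangle=z_0{\bigcirc}=z_0$. We obtain a model that stabilises under every fair asynchronous schedule and oscillates under the synchronous one.

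We turn to complexity. Models are given explicitly, by their networks and valuations.

**Theorem 5.** *Fix rational thresholds $0<\omega,\tau<1$.*

1. *Deciding whether $\bigcirc$ is equivalent on a given model to some asynchronous sequence is PSPACE-complete.*
2. *For every fixed fair schedule, deciding whether a given model stabilises is PSPACE-hard, even for models with $\mathcal N=\mathrm{sim}(\mathcal V)$. It is PSPACE-complete if the schedule is periodic.*
3. *For every $n$, there is a model of size polynomial in $n$ on which $\bigcirc$ has asynchronous replacements, all of length at least $2^n$. There is also a model of size polynomial in $n$, with $\mathcal N=\mathrm{sim}(\mathcal V)$, that visits at least $2^n$ valuations infinitely often under every fair schedule.*

*Proof.* [Upper bounds] For replaceability, guess the sequence one operator at a time, storing only the current model and $M_\bigcirc$. Savitch's theorem gives membership in PSPACE.

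Under a periodic schedule, the model and the place within the period evolve deterministically in a set of exponential size. Simulate that many steps with a binary counter. Then check whether each step of one further period leaves the model unchanged.

[The machine] Fix a deterministic linear bounded automaton with a PSPACE-complete language, which accepts with its head on the first cell. In the usual way, view its computation as a sequence of tapes $\xi_0,\xi_1,\dots\in\Sigma^{\mathbb Z_n}$, with $n\ge3$, generated by a local rule $\varphi:\Sigma^3\to\Sigma$. Whether a tape is accepting depends only on cell 0.

For each cell $i$ and each $\nu\in\Sigma^3$, introduce a variable saying that $\nu$ is the neighbourhood of $i$. Add six *mode* variables: $\mathsf{init}$, $\mathsf{start}$, $\mathsf{odd}$, $\mathsf{even}$, $\mathsf{run}$ and $\mathsf{halt}$. A mode $\mu$ and a tape $\xi$ give a configuration $[\mu,\xi]$ of weight $w=n+1$. The machine acts on such configurations as follows.

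| Snapshot | Next configuration |
|---|---|
| mode $\mathsf{init}$ | $[\mathsf{even},\xi_0]$ |
| mode $\mathsf{start}$ | $[\mathsf{odd},\xi_0]$ if the current mode is $\mathsf{start}$ or $\mathsf{even}$; $[\mathsf{even},\xi_0]$ if it is $\mathsf{odd}$ |
| mode $\mathsf{odd}$ or $\mathsf{even}$ | $[\mathsf{run},\xi_0]$ |
| $[\mathsf{run},\xi_k]$ | $[\mathsf{halt},\xi_{k+1}]$ if $\xi_k$ is accepting; otherwise $[\mathsf{run},\xi_{k+1}]$ |
| mode $\mathsf{halt}$ | $[\mathsf{start},\xi_0]$ |

To implement the table, let $A$ have entries 1 between $\mathsf{start}$ and $\mathsf{odd}$ and between $\mathsf{odd}$ and $\mathsf{even}$, and 0 elsewhere.

The truth value of "the next symbol of cell $i$ is $\sigma$" is a sum of tape variables, and so is that of "the tape is accepting". The tape columns of $B$ can therefore give each variable $(i,\nu)$ the number of symbols of $\nu$ that are correct for the next tape. They also give $\mathsf{halt}$ the input 1 and $\mathsf{run}$ the input $-1$ if the tape is accepting, and 0 otherwise.

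Put $\theta=0$. Exactly one mode is on in the snapshot, so its column of $B$ acts as a freely chosen vector of thresholds. In mode $\mathsf{run}$, use threshold 3 for tape variables, 1 for $\mathsf{halt}$ and 0 for $\mathsf{run}$. In mode $\mathsf{start}$, use threshold 1 for $\mathsf{odd}$ and $\mathsf{even}$. Every other value in the table is determined by the mode of the snapshot, and a threshold of $4$ or $-4$ forces it. Proposition 1, with $A'=A$, now applies in polynomial time.

[First point] Let $M=\langle\mathcal N_{[\mathsf{init},\xi_0]},\mathcal V_{[\mathsf{start},\xi_0],0}\rangle$. Then

$$M_\bigcirc=\langle\mathcal N_{[\mathsf{start},\xi_0]},\mathcal V_{[\mathsf{even},\xi_0],1}\rangle .$$

The table covers every asynchronous run from $M$. In particular, while the snapshot has mode $\mathsf{start}$, the current mode goes through $\mathsf{start},\mathsf{odd},\mathsf{even},\mathsf{odd},\dots$

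Suppose $M_s=M_\bigcirc$ for an asynchronous $s$. The network has changed, so $s=s'\square\triangle^k$ for some $s'$ and $k$. By (a) and (d), $M_{s'}$ has a valuation $\mathcal V_{[\mathsf{start},\xi_0],t}$. The final mode is $\mathsf{even}$, so $k$ is even, and hence $t=1$. Thus $s'$ contains a $\triangle$, and its last $\triangle$ produced the mode $\mathsf{start}$. This requires a snapshot in mode $\mathsf{halt}$, so the automaton accepts.

Conversely, suppose that it accepts. Repeat $\square\triangle$ until the mode is $\mathsf{halt}$. One of $\square\triangle$ and $\square\triangle\triangle$ then produces $\mathcal V_{[\mathsf{start},\xi_0],1}$, and a final $\square\triangle\triangle$ produces $M_\bigcirc$.

[Second point] Change the last row of the table so that a snapshot in mode $\mathsf{halt}$ switches on every variable. Put $x_0=[\mathsf{run},\xi_0]$ and $x_{k+1}=T(x_k,x_k)$, and start from $\langle\mathcal N_{x_0},\mathcal V_{x_0,0}\rangle$.

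Until all variables are on, the model has the form $\langle\mathcal N_{x_j},\mathcal V_{x_k,t}\rangle$ with $k\in\{j,j+1\}$. If $k=j$, a diffusion step increases $k$ by one. If $k=j+1$, a link step increases $j$ by one. The other steps change neither index. Every fair schedule therefore passes through $x_0,x_1,\dots$ in order.

If the automaton accepts, the weight eventually exceeds $w$, and the model stabilises by (c). Otherwise the phase flips forever.

[Third point] Apply the two constructions to an automaton that counts in binary with $n$ bits. In the first, let it accept on overflow, after at least $2^n$ steps. A replacing sequence must reach the accepting tape, and each $\triangle$ advances the computation by at most one step. In the second, let it count cyclically and never accept. ∎

## 5 Conclusion

For rational thresholds strictly between 0 and 1, four laws characterise the finite behaviours of the non-monotonic operators (Theorem 1). Over all models, equivalence and replaceability reduce to comparing normal forms (Theorem 2). On a given model, replaceability and stabilisation are PSPACE-hard (Theorem 5). So, unless P = PSPACE, the polynomial-time test that follows from [1] has no non-monotonic counterpart, and no characterisation of stabilisation for arbitrarily many features can be checked in polynomial time.

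Some growth in the number $m$ of features is necessary for long oscillations. After a link step, agents with the same snapshot profile and the same current profile behave identically, so at most $(4^m)^{4^m}$ models are reachable. We leave open whether oscillations can be doubly exponential in $m$. It would also be useful to have a complete proof system for the validities of Theorem 3, and a representation theorem for the monotonic operators, which our results do not cover.

## Appendix

### Proof of Proposition 1

Write $\tau=p/q$ with integers $0<p<q$, so that $\tau$ and $1-\tau$ are both at least $1/q$. Step 1 builds the simulation while allowing each pair of agents its own similarity threshold. Step 2 makes these thresholds equal. Step 3 gives them the prescribed value $\omega$, and Step 4 proves (c).

#### Step 1: individual radii

In this step, distinct agents $a,b$ are linked iff $d(a,b)\le r_{ab}$, for a *radius* $r_{ab}=r_{ba}$ of our choice. Every agent is linked to itself.

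We use a set $G$ of twelve features, divided into two *banks* indexed by $\mathbb Z_2$. Each bank has three *registers* indexed by $\mathbb Z_3$, and each register has two features. Radius 12 makes a link permanent, and radius $-2$ forbids it. All radii not mentioned below are $-2$.

The banks exchange roles at each diffusion step. This separates the features that open a link from the features through which that link exerts useful pressure.

*Carriers.* Let $K\ge1$ be an integer bounding all $|B_{ij}|$ and all row sums of $A$, and put $L=q^2K$. For each variable $i$, *layer* $\ell\in\mathbb Z_3$ and *side* $\epsilon\in\mathbb Z_2$, create a class $C(i,\ell,\epsilon)$ of $L$ agents, called carriers. Give exactly $\tau L$ members $a$ of each class the *sign* $\sigma_a=1$, and the others the sign 0.

At phase $t$, the *front* bank of $a\in C(i,\ell,\epsilon)$ is bank $t+\epsilon$, and the other is its *back* bank. In $\mathcal V_{x,t}$, all six back features of $a$ have value $\sigma_a$. Its front registers are as follows.

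| Register | $\ell-1$ | $\ell$ | $\ell+1$ |
|---|---|---|---|
| Value | $(1,1)$ | $(x_i,x_i)$ | $(1,0)$ |

*Links for $A$.* For all $i,j,\ell$, join $C(i,\ell,0)$ and $C(j,\ell,1)$ by a permanent $A_{ij}$-regular bipartite graph. Since $A$ is symmetric, each member of $C(i,\ell,\epsilon)$ has $A_{ij}$ neighbours in $C(j,\ell,\epsilon+1)$, for either $\epsilon$.

*Links for $B$.* For all $i,j,\ell,\epsilon$, choose a set $P\subseteq C(j,\ell-1,\epsilon)$ of $qK$ agents, exactly $pK+B_{ij}$ of which have sign 1. This is possible because $0\le pK+B_{ij}\le qK$ and each class has at least $qK$ agents of each sign. Then

$$\sum_{b\in P}(\sigma_b-\tau)=B_{ij}.\tag{3}$$

For $a\in C(i,\ell,\epsilon)$ and $b\in P$, put $r_{ab}=2+6|\sigma_a-\sigma_b|$, and say that $a$ *reads* $b$. As there are three layers, no pair receives a radius twice.

In $\mathcal V_{y,t}$, the front registers $\ell-1$, $\ell$ and $\ell+1$ contribute $2-2y_j$, $1$ and $1$ to $d(a,b)$. The back bank contributes $6|\sigma_a-\sigma_b|$. Hence $a$ and $b$ are linked iff $y_j=1$, at either phase.

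*Clocks.* A clock consists of two halves of $2q$ agents each, with permanent links between all pairs in different halves. Agents in the same half have the same profile. One member of the clock is also permanently linked to a carrier.

Each clock agent has $2q$ influencers in the opposite half and at most two others, counting itself. Since $2/(2q+2)<1/q$, it always copies the opposite half. The member attached to the carrier can thus be made to alternate between any two profiles, one for each phase.

Let $n_0$ be the number of carriers, and attach $J=q(n_0+\max_i|\theta_i|)$ separate clocks to each carrier. If exactly $\tau J+h$ of its $J$ clock neighbours have a feature at a given phase, they contribute $h$ to the pressure. We may therefore prescribe any integer contribution $h$ with $|h|\le J/q$, separately for each carrier, feature and phase.

The carriers together contribute less than $n_0$ in absolute value, so $h=\pm n_0$ forces the next value of a feature. For $a\in C(i,\ell,\epsilon)$ at phase $t$, we force in this way the ten values that its profile must have at phase $t+1$ regardless of the configuration.

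*The two remaining features.* These form register $\ell$ of bank $t+1+\epsilon$. At phase $t$, this bank is the back bank on side $\epsilon$ and the front bank on the other side. Let $\mathcal N_y$ be the network determined by $\mathcal V_{y,0}$, or equally by $\mathcal V_{y,1}$. In $\langle\mathcal N_y,\mathcal V_{x,t}\rangle$, the carriers contribute as follows to the pressure on $a$ for either feature.

- The agent $a$ itself contributes $\sigma_a-\tau$.
- Its neighbours on the other side contribute $\sum_jA_{ij}(x_j-\tau)$.
- The agents that $a$ reads contribute $\sum_jB_{ij}y_j$, by (3).
- The agents that read $a$ contribute 0. They are linked to $a$ in whole classes, and a whole class contributes $\tau L-\tau L$.

The total is $(Ax+By)_i+\kappa_a$, where $\kappa_a=\sigma_a-\tau-\tau\sum_jA_{ij}$. Choose $h=-\theta_i-\lfloor\kappa_a\rfloor$, which is allowed because $|\lfloor\kappa_a\rfloor|\le K+1\le n_0$. The pressure is then $(Ax+By)_i-\theta_i$ plus a number in $[0,1)$. It is non-negative exactly when $T(y,x)_i=1$.

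To obtain $\mathcal N'_y$, replace the links for $A$ by directed links that give each member of $C(i,\ell,\epsilon)$ exactly $A'_{ij}$ influencers in $C(j,\ell,\epsilon+1)$. The row sums of $A$ and $A'$ agree, so $\kappa_a$ is unchanged and the same calculation applies.

This proves (a) and (b) for individual radii. Part (d) also holds. The back bank of a carrier is constant and its front bank is not, so a valuation determines $t$, and then $x$. The links for $B$ determine $y$, since the sets $P$ are non-empty.

Finally, each bank is the front bank of exactly one side, and the halves of a clock merely exchange profiles. Therefore

$$\text{the number of holders of }f\in G\text{ in }\mathcal V_{x,t}\text{ is }L|x|\text{ plus a constant depending only on }f.\tag{4}$$

#### Step 2: a common radius

Call the $n_1$ agents constructed so far *core agents*. Their radii lie in $\{-2,2,8,12\}$. We encode these radii by new features, and add agents that hold the new features in place.

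For each pair $\{a,b\}$ of distinct core agents, give $a$ and $b$ seven new features each, exactly $r_{ab}/2+1$ of which they share. No other core agent has these features. Each core agent receives $H=7(n_1-1)\ge14$ features in total, which we call its *badge*.

Put $r=2H-2$. The badges of $a$ and $b$ differ in $r-r_{ab}$ features. So the total distance between $a$ and $b$ is at most $r$ iff their distance on $G$ is at most $r_{ab}$.

Give each core agent $a$ a total of $2q$ groups of $n_1$ *supporters* each. A supporter has the badge of $a$ and $H$ further features private to its group. The members of $2p$ of the groups have all of $G$, and the other supporters have none of $G$.

Now use radius $r$ for all pairs. However $G$ is distributed, the links involving supporters are as follows.

- Members of one group are at distance at most 12, and are linked.
- A supporter and its core agent are at distance at most $H+12\le r$, and are linked.
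- Members of different groups are at distance at least $2H$, and are not linked.
- A supporter and any other core agent are at distance at least $H+2H-14\ge2H$, and are not linked.

Add these links to all the networks. A supporter is influenced by the $n_1\ge q$ identical members of its group and by one other agent, so it keeps its profile.

The supporters of a core agent contribute $2pn_1-\tau\cdot2qn_1=0$ to its pressure for each feature in $G$. They contribute $2(q-p)n_1\geq 2n_1$ for a feature in its badge, and at most $n_1-2pn_1\le-n_1$ for any other new feature. The core agents together contribute less than $n_1$ in absolute value.

So the features in $G$ evolve as in Step 1, and (a), (b), (d) and (4) still hold. Moreover, the features outside $G$ never change, whatever the distribution of $G$ and whatever the links among core agents.

#### Step 3: the prescribed threshold

We first arrange that each feature is held by a proportion exactly $\tau$ of the agents. The population as a whole then exerts zero pressure, which lets us add many links without affecting diffusion.

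Let $n_2$ be the present number of agents and put $n=2qn_2$. Both $\tau n$ and $(1-\tau)n$ are integers, and both are at least $2n_2$. Add $n-n_2$ new agents, called *fillers*.

When $|x|=w$, each existing feature $f$ has a number $c_f\le n_2$ of holders that does not depend on $x$ or $t$, by (4). Give $f$ to exactly $\tau n-c_f$ fillers. This number lies between 0 and $n-n_2$.

Next, arrange the fillers in a circle. For each arc of $\tau n$ consecutive fillers, add $r+1$ features held by exactly that arc. Since $0<\tau n<n-n_2$, every filler lies on an arc, and any two fillers are separated by an arc. Each filler is thus at distance greater than $r$ from every other agent. It is linked only to itself and keeps its profile. The old agents evolve as before and never acquire the new features.

There are now $n$ agents, each with at most $n_2$ influencers. Every feature outside $G$ has exactly $\tau n$ holders. Every feature in $G$ has $\tau n+L(|x|-w)$ holders.

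Let $m$ be the present number of features. Choose an integer $m'=O(m+r)$ such that $(1-\omega)m'$ is an integer, $(1-\omega)m'\ge m+r$ and $\omega m'\ge m$. Put $R=(1-\omega)m'-r$, so that $m\le R\le m'-m$.

The final set $\mathcal A$ consists of two copies of the $n$ agents, called *camps*. Add $R$ features held by exactly the first camp. Then add features held by nobody until $|\mathcal F|=m'$.

By Definition 2, two agents are now similar iff their distance is at most $R+r$. Agents in the same camp are always similar. Agents in different camps are similar iff their distance on the $m$ old features is at most $r$. Accordingly, in the final networks $\mathcal N_y$ and $\mathcal N'_y$, we let each agent be influenced by its whole camp and by the copies of its former influencers in the other camp. This gives (a), and (d) is preserved.

If $|x|=w$, an agent's own camp contributes 0 to its pressure for each of the $m$ old features. The other camp contributes exactly the former pressure. For each of the $R$ camp features, the own camp contributes at least $2n_2$ in absolute value in favour of the current value, and the other camp contributes less than $n_2$ in absolute value. These features therefore stay fixed, as do the features held by nobody. This proves (b).

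#### Step 4: configurations of excess weight

Let $|x|>w$, and start from $\langle\mathcal N_y,\mathcal V_{x,t}\rangle$. As long as the features outside $G$ keep their values, only links between core agents of opposite camps can depend on $G$. Steps 2 and 3 show that diffusion preserves the features outside $G$ whatever those links are. By induction, these features never change. Each agent is therefore always influenced by its whole camp and by at most $n_2$ agents of the other camp. For a filler, the only such agent is its own copy.

At the first diffusion step, the pressure on a filler for any $f\in G$ is at least $L(|x|-w)-\tau>0$. So all fillers acquire all of $G$.

Whenever all fillers have $f$, an agent's own camp contributes at least $n-n_2-\tau n\ge n_2$ to its pressure for $f$, and the other camp contributes more than $-n_2$. From the second diffusion step on, every agent therefore has all of $G$. The valuation is then constant, and the network is constant from the next link step on. This proves (c).

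For fixed $\omega$ and $\tau$, every parameter above can be taken polynomial in $|I|$ and the largest absolute entry of the machine, and all the choices are explicit. This gives the bound on the running time. ∎
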